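\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xs}{\overline{X}}
\newcommand{\Xm}{\underline{X}}

\title{Affine optimal stopping for L\'evy processes:\\ threshold bounds under general discounting\\ and long-horizon rates}
\author{Claude}
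\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of stopping a cash flow $\alpha ve^{X_t}-c$, where $X$ is a L\'evy process whose Laplace exponent $\psi$ is finite at $1$, under a nonincreasing discount function $D$ satisfying an integrability condition. For $D(t)=e^{-rt}$ the optimal threshold is given by a Wiener--Hopf factor. We extend this formula to a two-sided estimate valid for every such $D$. If $D$ is log-concave (as for a finite horizon) or log-convex, the threshold lies between the values of $c/(\alpha\E e^{\sup X})$ at two explicit independent horizons, which have the same law in the exponential case. In the log-concave case both bounds are sharp. For a constant rate $r>\max(0,\psi(1))$ and non-monotone paths, we find the exact order at which the finite-horizon threshold converges to the perpetual one, and we do the same for the American put. If moreover $X$ is non-lattice and $\psi$ has a minimum at an interior point $\theta$ of its domain, the put boundary at maturity $T$ exceeds its limit by $(C+o(1))T^{-3/2}e^{-(r-\psi(\theta))T}$ with $C>0$.
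\end{abstract}

\noindent Keywords: L\'evy processes, optimal stopping, discount function, finite horizon, running supremum, American put.

\section{Introduction}

Let $X$ be a L\'evy process, $V=ve^X$ with $v>0$, and $\alpha,c>0$. The subject of this paper is the problem
\begin{equation}\label{problem}
\sup_{\tau}\E\int_0^\tau D(t)(\alpha V_t-c)\,dt,
\end{equation}
where $D$ is a nonincreasing discount function. Dorobantu \cite{Dor} treats $D(t)=e^{-rt}$, with $r>0$ and $r>\psi(1)=\ln\E e^{X_1}$. Her main result (Theorems 3.11 and 3.12 in the order of that paper's two cases) is that one should stop when $V$ first falls to or below
\begin{equation}\label{dor}
B_c=\frac{c(r-\psi(1))}{r\alpha}\lim_{x\uparrow0}\frac{1-\cL(x)}{1-\cG(x)},
\end{equation}
where $\cL(x)=\E e^{-r\tau_x}$, $\cG(x)=\E e^{-r\tau_x+X_{\tau_x}}$ and $\tau_x=\inf\{t\ge0:X_t\le x\}$. She assumes a Gaussian component and a uniform integrability condition. When $\cG$ is continuous at $0$, she also needs a nonzero left derivative there and the strict convexity of a candidate value function.

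We extend this theorem to general discount functions. Write the threshold at time $0$ as $c/(\alpha\gamma(D))$ and let $\Xs$ be the running supremum of $X$. Let $\zeta$ and $\zeta^*$ be independent of $X$, the first with survival function $D$ and the second with density proportional to $D$. Under the sole condition $\int_0^\infty D(t)\E e^{\Xs_t}dt<\infty$, Theorem \ref{main} bounds $\gamma(D)$ from both sides. For log-concave $D$ it reads
\begin{equation}\label{introbound}
\E e^{\Xs_{\zeta^*}}\le\gamma(D)\le\E e^{\Xs_\zeta},
\end{equation}
and neither side can be improved. For log-convex $D$ the inequalities are reversed. For exponential $D$ the two sides coincide, and (\ref{dor}) follows without the additional hypotheses.

We then let a finite horizon $T$ tend to infinity, at a constant rate and for processes with non-monotone paths. Theorem \ref{rate} gives the exact order of convergence of the threshold, with explicit constants. Theorem \ref{putorder} gives the exact order for the American put when $r\ge\psi(1)$. Theorem \ref{putexact} refines the latter to an equivalent, for non-lattice processes whose Laplace exponent has an interior minimum.

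The perpetual problem with a constant rate is well understood. Mordecki \cite{Mor} expressed the threshold of the put through a Wiener--Hopf factor for an arbitrary L\'evy process, following the random walk solution of Darling, Liggett and Taylor \cite{DLT}. Alili and Kyprianou \cite{AK} determined when smooth fit holds. Monotone running payoffs are covered by Kaspi and Mandelbaum \cite{KM} and by Boyarchenko and Levendorski\u{\i} \cite{BL}. Later work allows general Markov processes \cite{CST}, log-concave rewards \cite{LY} or discounting by an additive functional \cite{LZ}. Thus the value of $B_c$ for a general L\'evy process is known, and we make no claim to it. All these problems are homogeneous in time.

With a finite horizon and jumps, Lamberton and Mikou \cite{LM1,LM2} and Figueroa-L\'opez and Gong \cite{FG} study the continuity of the put boundary and its behaviour near maturity. Far from maturity, the sharp results that we know concern the Black--Scholes model: Hedenmalm \cite{Hed}, Ahn, Choe and Lee \cite{ACL}, and Chen, Cheng and Chadam \cite{CCC}. To our knowledge, the bounds for non-exponential $D$ and the rates for general L\'evy processes are new. Two ideas are borrowed from bandit theory: writing a threshold as a Gittins index (see \cite{BF,KM}), and restarting a stopping rule, in the spirit of Katehakis and Veinott \cite{KV}.

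Section \ref{sec2} sets up the problem. Section \ref{sec3} contains the main theorem and the convergence rate for (\ref{problem}). Section \ref{sec4} deals with the American put. Section \ref{sec5} gives examples, including those which prove sharpness. The results quoted from the literature are stated in Section \ref{sec6}.

\section{Optimal stopping problem}\label{sec2}

Let $X$ be a real L\'evy process with $X_0=0$, and $(\F_t)$ its completed right-continuous filtration. Let $\Delta$ be the set of stopping times with values in $[0,\infty]$. By Blumenthal's law, each $\tau\in\Delta$ is either a.s.\ zero or a.s.\ positive; in the second case we write $\tau>0$. Put
\[
\Xs_t=\sup_{s\le t}X_s,\qquad\Xm_t=\inf_{s\le t}X_s,\qquad\psi(\lambda)=\ln\E e^{\lambda X_1}\in(-\infty,\infty].
\]
An expression containing the factor $e^{-r\tau}$ is understood to vanish on $\{\tau=\infty\}$.

\begin{hyp}\label{h1}
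$\psi(1)<\infty$.
\end{hyp}

Our bounds depend on $X$ only through the function
\[
M(t)=\E e^{\Xs_t}.
\]
It is finite. Indeed, if $\pr(\Xm_t>-a)\ge1/2$, the strong Markov property gives $\pr(\Xs_t>y)\le2\pr(X_t>y-a)$. It is nondecreasing, and it is continuous because $X$ has no fixed jump times. Splitting the time interval gives
\begin{equation}\label{Mbounds}
M(t+s)\le M(t)M(s),\qquad e^{t\psi(1)}\le M(t)\le M(1)\sum_{0\le j\le t}e^{j\psi(1)}.
\end{equation}

A \emph{discount function} is a nonincreasing right-continuous function $D:[0,\infty)\to[0,1]$ with $D(0)=1$.

\begin{hyp}\label{h2}
$\int_0^\infty D(t)M(t)\,dt<\infty$.
\end{hyp}

This holds if $D$ has compact support. By (\ref{Mbounds}), it also holds if $D(t)\le e^{-rt}$ with $r>\max(0,\psi(1))$. Let $\zeta$ and $\zeta^*$ be random times independent of $X$ such that
\[
\pr(\zeta>t)=D(t),\qquad\pr(\zeta^*\in dt)=\frac{D(t)\,dt}{\int_0^\infty D(s)\,ds}.
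\]
Then $\E M(\zeta^*)<\infty$. Also $\E M(\zeta)<\infty$, since $M(T)\le M(1)\big(1+\int_0^TM\big)$.

Let $T_D=\sup\{t:D(t)>0\}$. For $t<T_D$, the discount function seen from time $t$ is $D_t(s)=D(t+s)/D(t)$, and it again satisfies Assumption \ref{h2}. If $D$ is log-concave (with $\ln0=-\infty$), then $D_t(s)$ is nonincreasing in $t$. If $D$ is positive and log-convex, it is nondecreasing in $t$.

\begin{definition}
For $\tau>0$ in $\Delta$, set
\[
I_D(\tau)=\frac{\E\int_0^\tau D(t)e^{X_t}dt}{\E\int_0^\tau D(t)\,dt}.
\]
The \emph{index} and the \emph{threshold} of $D$ are
\[
\gamma(D)=\sup_{\tau>0}I_D(\tau),\qquad B(D)=\frac{c}{\alpha\gamma(D)}.
\]
\end{definition}

The value of (\ref{problem}) is nonnegative, and it vanishes if and only if $v\le B(D)$.

\section{Optimal stopping time}\label{sec3}

We first check that the thresholds $B(D_t)$ determine the solution. We then estimate them with the help of two lemmas.

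\begin{proposition}\label{form}
Under Assumptions \ref{h1} and \ref{h2}, the smallest optimal stopping time of (\ref{problem}) is
\[
\tau^*=\inf\{t<T_D:V_t\le B(D_t)\}\wedge T_D.
\]
\end{proposition}

\begin{proof}
The gain $Y_t=\int_0^tD(s)(\alpha V_s-c)ds$ is continuous on $[0,\infty]$ and $\E\sup_t|Y_t|<\infty$. Put
\[
w(t,v)=\sup_\tau\E\int_0^\tau D(t+s)(\alpha ve^{X_s}-c)\,ds.
\]
The difference $|w(t,v)-w(t',v')|$ is at most
\[
\int_0^\infty\Big(\alpha|vD(t+s)-v'D(t'+s)|e^{s\psi(1)}+c|D(t+s)-D(t'+s)|\Big)ds,
\]
so $w$ is continuous by dominated convergence. By the Markov property, the Snell envelope of $Y$ is $Y_t+w(t,V_t)$. Theorem \ref{snell} shows that the smallest optimal time is the first zero of $w(t,V_t)$. Finally, $w(t,v)=0$ exactly when $t\ge T_D$ or $v\le B(D_t)$.
\end{proof}

We shall use the reflected process $R=X-\Xm$. By duality (Theorem \ref{fluct}), $R_t$ has the law of $\Xs_t$, so $\E e^{R_t}=M(t)$. The next lemma gives an inequality for all stopping times and shows that passage times of levels close to $0$ nearly attain it.

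\begin{lemma}\label{key}
Under Assumption \ref{h1}, let $0<T<\infty$, $\tau\in\Delta$ and $x<0$. Then
\begin{align}
\E\int_0^{\tau\wedge T}e^{X_t}dt&\le\E\int_0^{\tau\wedge T}M(T-t)\,dt,\label{key1}\\
\E\int_0^{\tau_x\wedge T}e^{X_t}dt&\ge e^x\,\E\int_0^{\tau_x\wedge T}M(T-t)\,dt.\label{key2}
\end{align}
\end{lemma}

\begin{proof}
On $\{\tau\le t\}$ we have
\begin{equation}\label{forget}
R_t\ge X_t-\inf_{\tau\le s\le t}X_s.
\end{equation}
The right side is the reflected process of $X_{\tau+\cdot}-X_\tau$ at time $t-\tau$. The strong Markov property therefore gives
\[
\E[e^{R_t};\tau>t]\le M(t)-\E[M(t-\tau);\tau\le t].
\]
Integrating over $t\in[0,T]$, we obtain
\begin{equation}\label{key3}
\E\int_0^{\tau\wedge T}e^{R_t}dt\le\int_0^TM(s)\,ds-\E\int_0^{(T-\tau)^+}M(s)\,ds=\E\int_0^{\tau\wedge T}M(T-t)\,dt.
\end{equation}
Since $X\le R$, this proves (\ref{key1}).

At time $\tau_x$ the process is at its running infimum. Hence (\ref{forget}) and (\ref{key3}) are equalities for $\tau=\tau_x$. For $t<\tau_x$ we have $R_t\le X_t-x$, and (\ref{key2}) follows.
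\end{proof}

\begin{lemma}\label{concave}
Under Assumption \ref{h1}, $\ln M$ is concave.
\end{lemma}

\begin{proof}
Let $X'=X_{t+\cdot}-X_t$ and let $R'$ be its reflected process. Then $R_{t+s}=\max(R_t+X'_s,R'_s)$, so
\begin{equation}\label{lindley}
M(t+s)=e^{s\psi(1)}M(t)+\E\big(e^{R'_s}-e^{R_t+X'_s}\big)^+.
\end{equation}
The variable $R_t$ is independent of $X'$ and stochastically nondecreasing in $t$. So the last term is nonnegative and nonincreasing in $t$. As $M$ is nondecreasing, $M(t+s)/M(t)$ is nonincreasing in $t$. Together with continuity, this gives the claim.
\end{proof}

For $t<T_D$ and $0<u\le T_D$, define
\[
m(t)=\E[M(\zeta-t)\mid\zeta>t],\qquad A(u)=\frac{\int_0^uD(t)m(t)\,dt}{\int_0^uD(t)\,dt}.
\]

\begin{theorem}\label{main}
Let $X$ be a L\'evy process and $D$ a discount function satisfying Assumptions \ref{h1} and \ref{h2}. Put $\Gamma=\E e^{\Xs_\zeta}$ and $\Gamma^*=\E e^{\Xs_{\zeta^*}}$.
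\begin{enumerate}
\item We have $1\le\inf_uA(u)\le\gamma(D)\le\sup_uA(u)<\infty$.
\item If $D$ is log-concave, then $\Gamma^*\le\gamma(D)\le\Gamma$. If $D$ is positive and log-convex, then $\Gamma\le\gamma(D)\le\Gamma^*$.
\item If $D$ is log-concave, then
\[
\sqrt\Gamma\le\frac{\Gamma-1}{\ln\Gamma}\le\gamma(D)\le\Gamma,
\]
where the quotient is read as $1$ if $\Gamma=1$. In particular, $\ln\Gamma$ determines $\ln(c/\alpha)-\ln B(D)$ within a factor $2$.
\item If $D(t)=e^{-rt}$ with $r>\max(0,\psi(1))$, then $B(D_t)=B_c:=c/(\alpha\Gamma)$ for all $t$, and for every $x<0$
\[
B_c\le\frac{c(r-\psi(1))}{r\alpha}\,\frac{1-\cL(x)}{1-\cG(x)}\le e^{-x}B_c.
\]
In particular the limit in (\ref{dor}) exists and gives the optimal threshold.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $N(u)=\int_0^uD$, and set $A(u)=A(T_D)$ for $u>T_D$. Integrate (\ref{key1}) and (\ref{key2}) in $T$ against the law of $\zeta$. For $\tau>0$ and $x<0$ this gives
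\begin{equation}\label{means}
I_D(\tau)\le\frac{\E[A(\tau)N(\tau)]}{\E N(\tau)},\qquad I_D(\tau_x)\ge e^x\,\frac{\E[A(\tau_x)N(\tau_x)]}{\E N(\tau_x)}.
\end{equation}
Here $\tau_x>0$ by right-continuity. Hence $e^x\inf A\le\gamma(D)\le\sup A$, and we let $x\uparrow0$. Clearly $A\ge1$. By Fubini's theorem,
\begin{equation}\label{total}
\int_0^{T_D}D(t)m(t)\,dt=\E\int_0^\zeta M(\zeta-t)\,dt=\int_0^\infty D(t)M(t)\,dt.
\end{equation}
Thus $A(u)\le\min(u\Gamma,\int DM)/N(u)$, which is bounded because $N(u)\sim u$ at $0$.

(2) Given $\zeta>t$, the survival function of $\zeta-t$ is $D_t$. If $D$ is log-concave, $m$ is therefore nonincreasing, and so is its running mean $A$. Hence $A(T_D)\le A(u)\le m(0)$. Now $m(0)=\Gamma$, and $A(T_D)=\Gamma^*$ by (\ref{total}). In the log-convex case $m$ is nondecreasing and the inequalities are reversed.

(3) By Lemma \ref{concave}, $\ln M(t)=\int_0^t\ell$ with $\ell\ge0$ nonincreasing. Since $M$ is nondecreasing, Chebyshev's association inequality for the law of $\zeta^*$ gives
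\[
\Gamma-1=\int_0^\infty DM\ell\le\Gamma^*\int_0^\infty D\ell=\Gamma^*\,\E\ln M(\zeta)\le\Gamma^*\ln\Gamma,
\]
where the last step is Jensen's inequality. We conclude by (2) and by $(\Gamma-1)/\ln\Gamma=\int_0^1\Gamma^sds\ge\sqrt\Gamma$.

(4) Here $D_t=D$ and $A\equiv m\equiv\Gamma$. So $\gamma(D)=\Gamma$, and (\ref{means}) gives $e^x\Gamma\le I_D(\tau_x)\le\Gamma$. It remains to note that
\[
\E\int_0^{\tau_x}e^{-rt}dt=\frac{1-\cL(x)}r,\qquad\E\int_0^{\tau_x}e^{-rt+X_t}dt=\frac{1-\cG(x)}{r-\psi(1)},
\]
the second by the strong Markov property.
\end{proof}

Applied to each $D_t$, the theorem encloses the whole boundary of Proposition \ref{form}.

\begin{remark}
Let $h$ be continuous and nondecreasing with $|h(v)|\le C(1+v)$, and replace $\alpha V_t-c$ by $h(V_t)$. The proof of (\ref{key3}) applies to $h(ve^{R_t})$ and $\E h(ve^{\Xs_t})$ in place of $e^{R_t}$ and $M(t)$. Moreover $h(ve^{X_t})\ge h(ve^xe^{R_t})$ before $\tau_x$. For log-concave or log-convex $D$, the proof of (1) and (2) then shows the following. Immediate stopping is optimal if $\E h(ve^{\Xs_\zeta})$ and $\E h(ve^{\Xs_{\zeta^*}})$ are both nonpositive, and it is not optimal if both are positive. For exponential $D$ this is the criterion of \cite{KM,BL}.
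\end{remark}

\subsection{Long horizons}

From now on $r>0$, and $\xi$ is an exponential time of parameter $r$, independent of $X$.

A stopping time $\tau>0$ is a.s.\ equal to a stopping time of the uncompleted right-continuous filtration, so we may regard it as a functional $\tau(X)$ of the path. Its \emph{iterates} are the stopping times
\[
\sigma_0=0,\qquad\sigma_{n+1}=\sigma_n+\tau(X_{\sigma_n+\cdot}-X_{\sigma_n}),
\]
with $\sigma_{n+1}=\infty$ if $\sigma_n=\infty$. They tend to infinity, since $\E e^{-r\sigma_n}=(\E e^{-r\tau})^n$. Let $g=g(\tau)$ be the last iterate strictly before $\xi$.

\begin{lemma}\label{restart}
Let $r\ge\psi(1)$ and $\tau>0$. The pair $(\xi-g,X_\xi-X_g)$ has the law of $(\xi,X_\xi)$ given $\xi\le\tau$, and
\begin{equation}\label{eXg}
\E e^{X_g}=\frac{1-\E e^{-r\tau}}{1-\E e^{-r\tau+X_\tau}}\in(0,\infty].
\end{equation}
If $\tau=\tau_x$ with $x<0$, then $\Xm_\xi\le X_g\le\Xm_\xi-x$ a.s.
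\end{lemma}

\begin{proof}
Given $\F_{\sigma_n}$ and $\sigma_n<\xi$, the pair $(X_{\sigma_n+\cdot}-X_{\sigma_n},\xi-\sigma_n)$ is a copy of $(X,\xi)$. The event $g=\sigma_n$ is the event $\xi\le\tau$ for this copy. This proves the first claim. It also gives $\E[e^{X_g};g=\sigma_n]=(\E e^{-r\tau+X_\tau})^n(1-\E e^{-r\tau})$. Summing gives (\ref{eXg}), since $e^{-rt+X_t}$ is a supermartingale. For $\tau=\tau_x$ we have $X_g=\Xm_g$, and $X>X_g+x$ on $[g,\xi]$ a.s.
\end{proof}

For $0<T\le\infty$, let $\gamma_T$ and $B_T$ be the index and the threshold of the log-concave function $e^{-rt}\one_{t<T}$. The corresponding value of $\Gamma$ is
\[
\Gamma_T=\E e^{\Xs_{\xi\wedge T}}=1+\int_0^Te^{-rt}dM(t).
\]

\begin{theorem}\label{rate}
Let $r>\max(0,\psi(1))$ and suppose that $-X$ is not a subordinator, so that $\Gamma_\infty>1$. Then for every $T>0$
\[
\int_T^\infty e^{-rt}dM(t)\le\gamma_\infty-\gamma_T\le\frac{\Gamma_\infty}{\Gamma_\infty-1}\int_T^\infty e^{-rt}dM(t).
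\]
In particular, $B_T-B_c$ lies between two positive constant multiples of this integral.
\end{theorem}

\begin{proof}
The integral equals $\Gamma_\infty-\Gamma_T$. Theorem \ref{main} gives $\gamma_\infty=\Gamma_\infty$ and $\gamma_T\le\Gamma_T$, which is the lower bound.

For the upper bound take $x<0$ and $g=g(\tau_x)$. By (\ref{means}) for $D(t)=e^{-rt}$ and by Lemma \ref{restart},
\begin{equation}\label{r1}
\gamma_T\ge\frac{\E\int_0^{\tau_x\wedge T}e^{-rt+X_t}dt}{\E\int_0^{\tau_x}e^{-rt}dt}\ge e^x\Gamma_\infty-\E[e^{X_\xi-X_g};\xi-g>T].
\end{equation}
On $\{\xi>T\}$ put $Z_1=X_\xi-\inf_{[0,\xi-T]}X$ and $Z_2=X_\xi-\inf_{[\xi-T,\xi]}X$. If $\xi-g>T$, then $X_\xi-X_g\le Z_1$ and $Z_2\le X_\xi-X_g-x\le Z_1-x$. By duality, on $\{\xi>T\}$ the pair $(Z_1,Z_2)$ has the law of $(S',\Xs_T)$, where $S'=\sup_{[T,\xi]}X$. Therefore
\[
\E[e^{X_\xi-X_g};\xi-g>T]\le\E[e^{S'};\xi>T,\ S'\ge\Xs_T+x].
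\]
Let $T'=\inf\{t\ge T:X_t>\Xs_T+2x\}$. The last event implies $T'<\xi$ a.s. On $\{T'<\xi\}$ we have $S'=\sup_{[T',\xi]}X$ and $\Xs_T\le X_{T'}-2x$. Put $H=\E[e^{X_{T'}};T'<\xi]\le\Gamma_\infty$. The strong Markov property at $T'$ gives
\[
\E[e^{X_\xi-X_g};\xi-g>T]\le\Gamma_\infty H
\]
and
\[
\Gamma_\infty-\Gamma_T\ge\E[e^{S'}-e^{\Xs_T};T'<\xi]\ge(\Gamma_\infty-e^{-2x})H.
\]
For $x$ near $0$ the last factor in brackets is positive. Insert these two estimates in (\ref{r1}) and let $x\uparrow0$. The claim on $B_T$ follows from $1\le\gamma_T\le\gamma_\infty$.
\end{proof}

\begin{remark}\label{positive}
If $0<\psi(1)<r$, then $B_T-B_c$ is of exact order $e^{-(r-\psi(1))T}$. Indeed, (\ref{lindley}) and (\ref{Mbounds}) give $M'(t)\ge\psi(1)e^{t\psi(1)}$ a.e. They also give $M(t)\le Ce^{t\psi(1)}$, and $\int_T^\infty e^{-rt}dM(t)\le\int_T^\infty re^{-rt}M(t)dt$.
\end{remark}

\subsection{Application to Finance}

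Think of $\alpha V_t$ as the revenue of a firm and of $c$ as its coupon rate. The shareholders accept losses until revenue falls to the fraction $1/\gamma(D)$ of the coupon. A log-concave $D$ corresponds to a nondecreasing forward rate, possibly with a licence that expires at a fixed date. A log-convex $D$ corresponds to a nonincreasing forward rate. In both cases Theorem \ref{main} locates the liquidation level from two expectations of the running maximum of $V$, with no free boundary problem to solve.

\section{The American put far from maturity}\label{sec4}

In this section $r>0$, $r\ge\psi(1)$ and $K>0$. The case $r=\psi(1)$ is that of a stock without dividends. For $0<T\le\infty$ let
\[
s_T(v)=\sup_{\tau\le T}\E[e^{-r\tau}(K-V_\tau)^+]=\sup_{\tau\in\Delta_T}\E[e^{-r\tau}(K-V_\tau)],
\]
where $\Delta_T$ is the set of stopping times with values in $[0,T]\cup\{\infty\}$. This function is continuous in $(T,v)$ and nondecreasing in $T$. It is convex and nonincreasing in $v$. The difference
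\[
s_T(v)-(K-v)=\sup_{\tau\in\Delta_T}\big\{v(1-\E e^{-r\tau+X_\tau})-K(1-\E e^{-r\tau})\big\}
\]
is nonnegative and nondecreasing in $v$. By (\ref{eXg}), it vanishes exactly for $v\le b_T$, where
\begin{equation}\label{bT}
b_T=K\inf\{\E e^{X_{g(\tau)}}:\tau\in\Delta_T,\ \tau>0\}.
\end{equation}
The exercise boundary $b_T$ is nonincreasing in $T$, and $b_T\le K$ since $s_T\ge0$. As $X_g\ge\Xm_\xi$, the last claim of Lemma \ref{restart} gives Mordecki's formula $b_\infty=K\E e^{\Xm_\xi}$.

If $r>\psi(1)$ and $K=c(r-\psi(1))/(r\alpha)$, the perpetual put is equivalent to (\ref{problem}) with $D(t)=e^{-rt}$, as noted in \cite{Dor}, and $b_\infty=B_c$. For finite $T$ the two problems differ, because the holder of the put may let it expire.

\subsection{Order of convergence}

For $y\ge0$ put $k(y)=\cL(-y)=\pr(\tau_{-y}<\xi)$. The strong Markov property gives $k(y+z)\ge k(y)k(z)$. Hence $k>0$ everywhere unless $X$ is a subordinator. Also $k(y)<1$ for $y>0$. We introduce the killed semigroup
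\[
Q_tF(y)=\E[e^{-rt}F(y+X_t);\tau_{-y}>t],
\]
which vanishes for $y\le0$, and the tail of the Laplace transform $\cL$:
\[
q_T(y)=\E[e^{-r\tau_{-y}};\tau_{-y}>T]=\pr(T<\tau_{-y}<\xi)=Q_Tk(y).
\]

\begin{theorem}\label{putorder}
Let $r>0$ and $r\ge\psi(1)$, and suppose that neither $X$ nor $-X$ is a subordinator. For every $y>0$ there are constants $0<C_1\le C_2<\infty$, independent of $T$, such that
\[
C_1q_T(y)\le b_T-b_\infty\le C_2q_T(y)\qquad\text{for all }T\ge1.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $0<\varepsilon<y/2$. In (\ref{bT}) take $\tau=\tau_{-\varepsilon}$ if $\tau_{-\varepsilon}\le T$, and $\tau=\infty$ otherwise. Lemma \ref{restart} gives
\begin{equation}\label{u1}
b_T\le K\,\frac{1-k(\varepsilon)+q_T(\varepsilon)}{1-\cG(-\varepsilon)}\le e^\varepsilon b_\infty\Big(1+\frac{q_T(\varepsilon)}{1-k(\varepsilon)}\Big).
\end{equation}
Let $\sigma_n$ be the iterates of $\tau_{-\varepsilon}$ and $g=g(\tau_{-\varepsilon})$. Put
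\[
\Sigma=\sum_{n\ge0}\E[e^{-r\sigma_n};\sigma_n\le1,\ X_{\sigma_n}>-y/2].
\]
The events $\{\sigma_n\le1,\ X_{\sigma_n}>-y/2,\ \sigma_n+T<\sigma_{n+1}<\xi\}$ are disjoint because $T\ge1$. Their probabilities add up to $q_T(\varepsilon)\Sigma$. On the $n$-th event, $X>-y$ before $\sigma_{n+1}$, so $\tau_{-y}>T$. Since $X_{\sigma_{n+1}}\le0$, the conditional probability that $\tau_{-y}<\xi$ is then at least $k(y)$. Hence
\[
q_T(y)\ge k(y)\,q_T(\varepsilon)\,\Sigma.
\]
On the other hand,
\[
(1-k(\varepsilon))\Sigma=\pr(g\le1,\ X_g>-y/2)\ge\pi:=\pr(\xi\le1,\ \Xm_\xi>-y/2)>0.
\]
So $q_T(\varepsilon)/(1-k(\varepsilon))\le q_T(y)/(\pi k(y))$. Letting $\varepsilon\downarrow0$ in (\ref{u1}) gives the bound with $C_2=b_\infty/(\pi k(y))$.

\emph{Lower bound.} Since $-X$ is not a subordinator, $\Xs_\xi$ is unbounded. By the Wiener--Hopf factorization (Theorem \ref{fluct}), $\pr(\Xm_\xi>-1,\ X_\xi-\Xm_\xi>y+3)>0$. So there are $t_0>0$ and $a<\infty$ such that
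\[
E_0=\{\Xm_{t_0}>-1,\ y+2\le X_{t_0}\le a\}
\]
has positive probability. Put $t_1=t_0+T$ and
\[
E_1=E_0\cap\{X_t-X_{t_0}>-y\text{ for all }t\in[t_0,t_1]\}.
\]
On $E_1$ we have $X>2$ throughout $[t_0,t_1]$.

Let $\tau\in\Delta_T$, $\tau>0$, have iterates $\sigma_n$, and let $g=g(\tau)$. We bound the nonnegative variable $L=e^{X_g}-e^{\Xm_\xi}$ from below on $E_1\cap\{\xi>t_1\}$. There are two cases, which are determined by $\F_{t_1}$.

$\bullet$ \emph{No iterate lies in $[t_0,t_1]$.} The last iterate before $t_0$ is then followed by a gap longer than $T$, and this gap is infinite because $\tau\in\Delta_T$. So $g<t_0$ and $X_g>-1$. With conditional probability $k(2+X_{t_1})$, the process reaches $(-\infty,-2]$ between $t_1$ and $\xi$. In that event $L\ge e^{-1}-e^{-2}>1/5$.

$\bullet$ \emph{Some iterate lies in $[t_0,t_1]$.} Then $g\ge t_0$. With conditional probability $1-k(1)$, the process stays above $X_{t_1}-1$ on $[t_1,\xi]$. In that event $X_g>1$ and $L>1$.

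In both cases the conditional mean of $L$ is at least $(1-k(1))k(2+X_{t_1})/5$. Moreover $k(2+X_{t_1})\ge k(2+a)k(y+X_{t_1}-X_{t_0})$ on $E_1$. The Markov property at $t_0$ gives
\[
\E L\ge\tfrac15(1-k(1))\,k(2+a)\,e^{-rt_0}\,\pr(E_0)\,Q_Tk(y).
\]
This bound does not depend on $\tau$, and $b_T-b_\infty=K\inf_\tau\E L$ by (\ref{bT}).
\end{proof}

\subsection{An equivalent}

We pass to logarithmic coordinates:
\[
p_t(y)=s_t(b_\infty e^y),\qquad f(y)=K-b_\infty e^y,\qquad\beta(t)=\ln(b_t/b_\infty).
\]
Thus $p_t-f$ is nonnegative and nondecreasing, and it vanishes exactly on $(-\infty,\beta(t)]$. For a horizon $T\le\infty$ and a starting point $y$, let
\[
\tau(T)=\inf\{t<T:p_{T-t}(y+X_t)=f(y+X_t)\}\wedge T.
\]
By Theorem \ref{snell},
\begin{equation}\label{mart}
e^{-rt}p_{T-t}(y+X_t)\ \text{ is a bounded supermartingale, and a martingale up to }\tau(T).
\end{equation}
Indeed, if the smallest optimal time precedes $\tau(T)$, this nonnegative supermartingale is zero at that time and stays zero.

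Fix $\eta>0$ and write $d_T=p_{T+\eta}-p_T\ge0$ and $S=\Xs_\xi$. The next lemma reads the boundary from an average of $d_T$. In the Black--Scholes model $S$ is exponential, and the lemma plays the role of the Laplace transform identities used there (see \cite{Hed}).

\begin{lemma}\label{link}
For $0<T<\infty$,
\[
rK\eta\,(e^{\beta(T+\eta)}-1)\le\E d_T(\beta(T+\eta)+S),\qquad\E d_T(\beta(T)+S)\le rK\eta\,(e^{\beta(T)}-1).
\]
\end{lemma}

\begin{proof}
Let $\delta>0$, $\rho=e^{-r\delta}$ and $0<t\le\infty$. We claim that
\begin{equation}\label{step}
0\le p_{t+\delta}(y)-\rho\,\E p_t(y+X_\delta)\le rK\delta\,\pr(y+\Xm_\delta\le\beta(t)).
\end{equation}
The first inequality is contained in (\ref{mart}). With $\tau=\tau(t+\delta)$, (\ref{mart}) and $p_t\ge f$ show that the middle term is at most
\[
\E[e^{-r\tau}f(y+X_\tau)-\rho f(y+X_\delta);\tau\le\delta].
\]
Since $e^{-ru+X_u}$ is a supermartingale, this is at most $K\E[e^{-r\tau}-\rho;\tau\le\delta]\le rK\delta\,\pr(\tau\le\delta)$. On $\{\tau\le\delta\}$ we have $y+X_\tau\le\beta(t+\delta-\tau)\le\beta(t)$. This proves (\ref{step}).

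Let $S_\delta=\max\{X_{j\delta}:j\ge0,\ j\delta<\xi\}$ and $Z=S_\delta+X'_\delta$, where $X'$ is an independent copy of $X$. As in \cite{DLT}, we use that $S_\delta$ is distributed as $0$ with probability $1-\rho$ and as $Z^+$ with probability $\rho$. For bounded $F$ this gives
\[
\E F(x+S_\delta)-\rho\,\E F(x+Z)=\cD F(x):=(1-\rho)F(x)+\rho\,\E[F(x)-F(x+Z);Z<0].
\]
The quantity $\cD F(x)$ involves only the values of $F$ on $(-\infty,x]$. We have $\cD f(x)=(1-\rho)K(1-\kappa_\delta e^x)$, with a constant $\kappa_\delta$ independent of $x$. Also $\cD(p_t-f)(x)\ge0$, with equality if $x\le\beta(t)$. Take $F=p_t$ and apply (\ref{step}) at $y=x+S_\delta\ge x$. We obtain
\begin{align}
\E(p_{t+\delta}-p_t)(x+S_\delta)&\ge(1-\rho)K(\kappa_\delta e^x-1)\qquad\text{if }x\le\beta(t),\label{l1}\\
\E(p_{t+\delta}-p_t)(x+S_\delta)&\le(1-\rho)K(\kappa_\delta e^x-1)+rK\delta\,\pr(x+\Xm_\delta\le\beta(t)).\label{l2}
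\end{align}
For $t=\infty$ the left sides vanish and $\beta(t)=0$. Then (\ref{l1}) at $x=0$ gives $\kappa_\delta\le1$, and (\ref{l2}) gives $\liminf_{\delta\to0}\kappa_\delta\ge e^{-x}$ for each $x>0$. Hence $\kappa_\delta\to1$.

Now let $\delta=\eta/n$ and sum over $t=T,T+\delta,\dots,T+\eta-\delta$. The left sides add up to $\E d_T(x+S_\delta)$. This tends to $\E d_T(x+S)$, because $S_\delta\to S$ a.s.\ and $d_T$ is bounded and continuous. Moreover $n(1-\rho)\to r\eta$. The first inequality of the lemma follows from (\ref{l1}) with $x=\beta(T+\eta)$. For the second, use (\ref{l2}) with $x>\beta(T)$. The error terms add up to at most $rK\eta\,\pr(\Xm_\delta\le\beta(T)-x)$, which tends to $0$. Finally let $x\downarrow\beta(T)$.
\end{proof}

\begin{lemma}\label{flat}
Let $0<u<T<\infty$ and $y\in\R$. Then
\begin{align*}
d_T(a+y)&\le Q_{T-u}[d_u(a+\cdot)](y)&&\text{if }a\le\beta(T+\eta),\\
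d_T(a+y)&\ge Q_{T-u}[d_u(a+\cdot)](y)&&\text{if }a\ge\beta(u).
\end{align*}
\end{lemma}

\begin{proof}
Start from $a+y$ and let $\sigma=\tau(T+\eta)\wedge(T-u)$. Applying (\ref{mart}) to both horizons gives
\[
d_T(a+y)\le\E[e^{-r\sigma}d_{T-\sigma}(a+y+X_\sigma)].
\]
If $\tau(T+\eta)\le T-u$, the integrand vanishes, since $f\le p_{T-\sigma}\le p_{T+\eta-\sigma}=f$ at that point. Otherwise $a+y+X_t>\beta(T+\eta)\ge a$ on $[0,T-u]$, so $\tau_{-y}>T-u$. This gives the first inequality.

With $\sigma=\tau(T)\wedge(T-u)$, the displayed inequality is reversed. If $a\ge\beta(u)$ and $\tau_{-y}>T-u$, then $a+y+X_t>\beta(T-t)$ on $[0,T-u]$, so $\sigma=T-u$. Since $d\ge0$, the second inequality follows.
\end{proof}

\begin{hyp}\label{h3}
The process $X$ is non-lattice, that is $|\E e^{izX_1}|<1$ for all real $z\ne0$. Moreover $\psi'(\theta)=0$ for some $\theta$ in the interior of $\{\psi<\infty\}$.
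\end{hyp}

\begin{theorem}\label{putexact}
Let $r>0$ and $r\ge\psi(1)$. Under Assumption \ref{h3}, the limit
\[
\lim_{T\to\infty}T^{3/2}e^{(r-\psi(\theta))T}(b_T-b_\infty)
\]
exists and belongs to $(0,\infty)$.
\end{theorem}

\begin{proof}
Put $\lambda=r-\psi(\theta)\ge r$ and $\omega(T)=T^{-3/2}e^{-\lambda T}$. Choose $\theta_1<\theta$ with $\theta_1\le0$ and $\psi(\theta_1)\le r$. One can take $\theta_1=0$ if $\theta>0$, and $\theta_1$ close to $\theta$ otherwise. Let $F_1(z)=e^{\theta_1z}$. We use the function $\varphi$ and the measure $\nu$ of Corollary \ref{yaglom}.

\emph{Step 1: preliminary estimates.} The process $e^{-rt+\theta_1X_t}$ is a supermartingale, so $k\le F_1$. Also $k$ dominates the positive continuous function $z\mapsto\int_z^{z+1}k$. By Corollary \ref{yaglom}, $q_T(1)$ is of exact order $\omega(T)$. Assumption \ref{h3} forces $X_1$ to take both signs, so Theorem \ref{putorder} applies. Hence
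\begin{equation}\label{ell}
0<\underline\ell:=\liminf_{T\to\infty}\frac{\beta(T)}{\omega(T)}\le\overline\ell:=\limsup_{T\to\infty}\frac{\beta(T)}{\omega(T)}<\infty.
\end{equation}
We must show that $\overline\ell\le\underline\ell$.

Since $(K-v)^+\le K(v/K)^{\theta_1}$, the same supermartingale gives $s_t(v)\le K(v/K)^{\theta_1}$. By convexity, $v|s_t'(v)|\le2s_t(v/2)$ wherever the derivative exists. Thus there is $C$, independent of $u$, such that
\begin{equation}\label{lip}
d_u(z)\le CF_1(z),\qquad|d_u(a+z)-d_u(z)|\le CaF_1(z)\qquad(a,z\ge0).
\end{equation}

Finally, $\E[(1+S)e^{\theta S}]<\infty$. This is clear if $\theta<0$. Otherwise take $\theta_2>\theta$ with $\psi(\theta_2)\le r$, and note that $\pr(S>z)\le e^{-\theta_2z}$. By (\ref{y2}), the limit (\ref{y1}) may therefore be integrated against the law of $S-a$, for any $a\ge0$.

\emph{Step 2: two flat barriers.} For $u>0$ put
\[
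c_u=e^{\lambda u}\nu(d_u),\qquad\varepsilon_u=Ce^{\lambda u}\beta(u)\nu(F_1).
\]
By (\ref{ell}), $\varepsilon_u=O(u^{-3/2})$.

Apply Lemma \ref{link}, then Lemma \ref{flat} with $a=\beta(T+\eta)\le\beta(u)$, and then (\ref{lip}). For $T>u$ we get
\[
rK\eta\,(e^{\beta(T+\eta)}-1)\le\E\,Q_{T-u}[d_u+C\beta(u)F_1](S).
\]
Divide by $\omega(T)$ and let $T\to\infty$. Since $\omega(T+t)/\omega(T)\to e^{-\lambda t}$,
\begin{equation}\label{e1}
rK\eta\,e^{-\lambda\eta}\,\overline\ell\le(c_u+\varepsilon_u)\,\E\varphi(S).
\end{equation}
Next use the second parts of the two lemmas, with $a=\beta(T)+\beta(u)\le2\beta(u)$ and $y=S-\beta(u)$:
\[
rK\eta\,(e^{\beta(T)}-1)\ge\E\,Q_{T-u}[d_u-2C\beta(u)F_1](S-\beta(u)).
\]
In the same way,
\begin{equation}\label{e2}
rK\eta\,\underline\ell\ge(c_u-2\varepsilon_u)\,\E\varphi(S-\beta(u)).
\end{equation}

\emph{Step 3: conclusion.} The function $\varphi$ is left-continuous and $\beta(u)\downarrow0$. By dominated convergence, $\E\varphi(S-\beta(u))\to\E\varphi(S)\in(0,\infty)$ as $u\to\infty$. Eliminating $c_u$ between (\ref{e1}) and (\ref{e2}) and letting $u\to\infty$ gives $e^{-\lambda\eta}\,\overline\ell\le\underline\ell$. Since $\eta>0$ is arbitrary, $\overline\ell=\underline\ell$. Finally $b_T-b_\infty\sim b_\infty\beta(T)$.
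\end{proof}

\section{Examples}\label{sec5}

\subsection{Brownian motion}

Let $X$ be a standard Brownian motion. Then $M(t)=2e^{t/2}\mathcal N(\sqrt t)$, where $\mathcal N$ is the standard normal distribution function. For $D(t)=e^{-rt}\one_{t<T}$, Theorem \ref{main} gives
\[
\frac r{1-e^{-rT}}\int_0^Te^{-rt}M(t)\,dt\le\frac c{\alpha B_T}\le r\int_0^Te^{-rt}M(t)\,dt+e^{-rT}M(T).
\]
For a Brownian motion with drift $\mu$ and variance $\sigma^2$, and $r\ge\psi(1)$, Theorem \ref{putexact} applies with $\theta=-\mu/\sigma^2$. The rate is $T^{-3/2}e^{-(r+\mu^2/(2\sigma^2))T}$. This is the case studied in \cite{Hed,ACL,CCC}.

\subsection{Double exponential jump-diffusion process}

Let $\sigma,a,p,q,\eta_2>0$ with $p+q=1$, and $\eta_1>1$. Suppose that
\[
\psi(z)=\mu z+\frac{\sigma^2z^2}2+a\Big(\frac{p\eta_1}{\eta_1-z}+\frac{q\eta_2}{\eta_2+z}-1\Big),\qquad-\eta_2<z<\eta_1.
\]
This function tends to infinity at both ends of the interval, so Assumption \ref{h3} holds. For $r>0$ with $r\ge\psi(1)$, we get
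\[
b_T-b_\infty\sim CT^{-3/2}e^{-(r-\min\psi)T}.
\]
If $0<\psi(1)<r$, Remark \ref{positive} shows that $B_T$ converges at the slower rate $e^{-(r-\psi(1))T}$. So the two problems, which are equivalent for $T=\infty$, approach their common limit at different exponential rates.

\subsection{Poisson process: the bounds are sharp}

\begin{proposition}\label{sharp}
Let $\mu>0$ and let $D$ be a log-concave discount function with $\int_0^\infty D(t)e^{\mu t}dt<\infty$. Among the L\'evy processes with $M(t)=e^{\mu t}$, the minimum of $\gamma(D)$ is $\Gamma^*$ and the supremum is $\Gamma$. Moreover, for each value $\Gamma>1$, the bounds $(\Gamma-1)/\ln\Gamma\le\gamma(D)\le\Gamma$ are the best possible over all L\'evy processes and log-concave $D$.
\end{proposition}

\begin{proof}
For $X_t=\mu t$, the $D$-weighted mean of $e^{\mu t}$ over $[0,u]$ is nondecreasing in $u$. Hence $\gamma(D)=I_D(\infty)=\Gamma^*$.

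Now let $X=\ln(1+n)\,N$, where $N$ is a Poisson process of intensity $\mu/n$. Again $M(t)=\E e^{X_t}=e^{\mu t}$. Take $\tau=\varepsilon$ if $N_\varepsilon=0$ and $\tau=\infty$ otherwise. Then
\[
I_D(\tau)=\frac{\int_0^\varepsilon D(t)e^{\mu t}dt+(e^{\mu\varepsilon}-e^{-\mu\varepsilon/n})\int_\varepsilon^\infty D(t)e^{\mu(t-\varepsilon)}dt}{\int_0^\varepsilon D(t)dt+(1-e^{-\mu\varepsilon/n})\int_\varepsilon^\infty D(t)dt}.
\]
As $\varepsilon\to0$ and then $n\to\infty$, this tends to $1+\mu\int_0^\infty D(t)e^{\mu t}dt=\Gamma$.

For the last claim take $D=\one_{[0,1)}$. Then $\Gamma=e^\mu$ and $\Gamma^*=(\Gamma-1)/\ln\Gamma$.
\end{proof}

\subsection{Spectrally negative processes}

Let $X$ have no positive jumps and non-monotone paths, and let $\Phi$ be the right inverse of $\psi$. The supremum at an independent exponential time of parameter $r$ is exponential with parameter $\Phi(r)$ \cite[Chapter VII]{Ber}. Let $\Lambda$ be a probability measure on $[r_0,\infty)$, where $r_0>\max(0,\psi(1))$. The discount function $D(t)=\int e^{-rt}\Lambda(dr)$ is log-convex, and both $\zeta$ and $\zeta^*$ are mixtures of exponential times. Theorem \ref{main} gives
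\[
\int\frac{\Phi(r)}{\Phi(r)-1}\,\Lambda(dr)\le\frac c{\alpha B(D)}\le\Big(\int\frac{\Lambda(dr)}r\Big)^{-1}\int\frac{\Phi(r)}{\Phi(r)-1}\,\frac{\Lambda(dr)}r.
\]
When $\Lambda$ is a point mass, this reduces to the value $B_c=c(\Phi(r)-1)/(\alpha\Phi(r))$ of \cite{Dor}.

\section*{Conclusion}

The threshold formula for exponential discounting is the equality case of an inequality between stopped occupation integrals and the reflected process. For other discount functions this inequality yields bounds and not a closed form. By Proposition \ref{sharp}, the function $M$ alone cannot determine the threshold for a finite horizon. The constant in Theorem \ref{putexact} is shown to exist but is not computed.

\section{Appendix}\label{sec6}

\subsection{Optimal stopping tools}

\begin{theorem}[{\cite[Section 2]{PS}}]\label{snell}
Let $T\le\infty$. Let $Y$ be adapted, c\`adl\`ag and left-continuous along stopping times on the closed interval $[0,T]$, with $\E\sup_t|Y_t|<\infty$. Let $J$ be its right-continuous Snell envelope. Then $J$ is a supermartingale, $\tau^*=\inf\{t:J_t=Y_t\}$ is the smallest optimal stopping time, and $J_{\cdot\wedge\tau^*}$ is a martingale.
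\end{theorem}

\subsection{Useful results on L\'evy processes}

\begin{theorem}[{\cite[Lemma II.2 and Chapter VI]{Ber}}]\label{fluct}
For fixed $t$, the process $(X_t-X_{(t-s)-})_{s\le t}$ has the law of $(X_s)_{s\le t}$. If $\xi$ is an independent exponential time, then $\Xm_\xi$ and $X_\xi-\Xm_\xi$ are independent, and the latter has the law of $\Xs_\xi$.
\end{theorem}

\begin{theorem}[{\cite[Lemma A(a)]{Hir}; see also \cite[Proposition 3.1(2)]{LX}}]\label{hirano}
Let $X$ be a centred non-lattice L\'evy process with $\psi$ finite near $0$. There are nondecreasing functions $U,\widehat U:(0,\infty)\to(0,\infty)$, with $\widehat U$ left-continuous, such that for all $y,\delta>0$
\[
\lim_{t\to\infty}t^{3/2}\,\E[e^{-\delta(y+X_t)};\tau_{-y}>t]=\widehat U(y)\int_0^\infty e^{-\delta z}U(z)\,dz<\infty.
\]
Up to constant factors, they are the renewal functions of the two ladder height processes.
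\end{theorem}

\begin{lemma}[{\cite[Lemma 2.2]{AS}}]\label{ballot}
Let $(W_n)$ be a centred random walk with finite positive variance. There is $C$ such that, for all $y,z\ge0$ and $n\ge1$,
\[
\pr\Big(\min_{j\le n}W_j\ge-y,\ z\le y+W_n\le z+1\Big)\le C(1+y)(1+z)n^{-3/2}.
\]
\end{lemma}

\begin{corollary}\label{yaglom}
Under Assumption \ref{h3}, let $\lambda$, $\omega$, $\theta_1$ and $F_1$ be as in the proof of Theorem \ref{putexact}. There are a left-continuous function $\varphi$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, and a measure $\nu$ with positive density on $(0,\infty)$ and $\nu(F_1)<\infty$, with the following properties. For continuous $F$ on $[0,\infty)$ with $F/F_1$ bounded,
\begin{equation}\label{y1}
\lim_{t\to\infty}Q_tF(y)/\omega(t)=\varphi(y)\nu(F)\qquad(y\in\R).
\end{equation}
Moreover
\begin{equation}\label{y2}
Q_tF_1(y)\le C\omega(t)(1+y)e^{\theta y}\qquad(t\ge1,\ y>0).
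\end{equation}
\end{corollary}

\begin{proof}
Let $\pr^\theta$ have density $e^{\theta X_t-t\psi(\theta)}$ on $\F_t$. Under $\pr^\theta$, the process $X$ satisfies the hypotheses of Theorem \ref{hirano}, and
\[
Q_tF(y)=e^{-\lambda t+\theta y}\,\E^\theta[e^{-\theta(y+X_t)}F(y+X_t);\tau_{-y}>t].
\]
Let $\delta=\theta-\theta_1$. By the continuity theorem for Laplace transforms, the finite measures $t^{3/2}e^{-\delta z}\pr^\theta(y+X_t\in dz,\tau_{-y}>t)$ converge weakly to $\widehat U(y)e^{-\delta z}U(z)dz$. This is (\ref{y1}), with $\varphi(y)=e^{\theta y}\widehat U(y)$ for $y>0$ and $\nu(dz)=e^{-\theta z}U(z)dz$.

Since $\psi(\theta_1)\le r$, we have $Q_tF_1\le Q_nF_1$ for $n=\lfloor t\rfloor$. Lemma \ref{ballot}, applied to $(X_j)$ under $\pr^\theta$, gives
\[
Q_nF_1(y)\le C\omega(n)(1+y)e^{\theta y}\sum_{j\ge0}(1+j)e^{-\delta j}.
\]
As $\omega(n)/\omega(t)$ is bounded, (\ref{y2}) follows.
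\end{proof}

\end{document}
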